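# The Exact Sampling Cost of Black-Box Tail Risk Control for Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail risk of a large language model (LLM) can be controlled without retraining, by resampling until a machine score looks acceptable and calibrating that decision on human ratings. We determine how many samples this requires. The benchmark is an arbitrary sampler that knows, for each prompt, the law of the responses and of their human ratings. A sampler that sees only machine scores can match all tail probabilities of the benchmark within a factor $a$, up to an arbitrarily small additive error. The optimal worst-case ratio of the two costs is exactly
$$1+\frac{\Gamma}{a-\Gamma_0}\exp\Big(-1-\frac{a-\Gamma_0}{\Gamma}\Big),$$
where $\Gamma_0$ and $\Gamma$ measure human–machine misalignment within and across prompts. The guarantee covers all distortion risk measures at once and puts no condition on the LLM. We give a polynomial-time calibration procedure that is valid in finite samples and approaches this frontier without knowing the misalignment. We also show that fixed thresholds can be worse by an unbounded factor, that every nested one-parameter family loses a logarithmic factor, and that dependent responses have an exact frontier of their own.

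## 1 Introduction

Rare harmful outputs are poorly summarized by average performance. Chen, Shen, Deng and Lei [7] therefore proposed controlling a distortion risk measure of human-rated disutility, such as the Conditional Value-at-Risk (CVaR). They treat the LLM as a black box, calibrate one threshold on a machine score, and deploy the model by resampling until a response passes. They compare methods by the expected number of samples, and they observe that it grows with the misalignment between the machine and human raters.

This leaves open how small that cost can be. Work on risk control [3, 7, 15, 17] lowers it by tightening the confidence bound for a given family of rules. The family itself can be a much larger source of waste. A common threshold spends its samples on the prompts that are least likely to pass, whether or not passing would remove much risk. A system that understood each prompt could allocate them better.

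In this paper, we find exactly how much that understanding is worth in the worst case. The formula in the abstract separates two kinds of misalignment. Misranking the responses to one prompt raises the risk by a factor $\Gamma_0$ that no amount of sampling removes. Using different scales on different prompts can be paid for entirely in samples, at a cost asymptotically linear in $\Gamma$. When $\Gamma_0=\Gamma=1$, a rule that never reads the prompt comes within a factor two of every tail probability of any given sampler while drawing 14% more responses. The rules that achieve this keep only the best score so far and one running sum.

The closest earlier result is due to Chawla et al. [5], who extend randomized ski rental [11] to falling prices. Their rule is $e/(e-1)$-competitive for search time plus an exactly observed loss. Our stopping rule uses the same break-even idea. The new ingredients are a sharp inequality for independent draws and a construction that controls the whole loss distribution, even though the loss is unobserved. Kalayci et al. [10] treat LLM resampling as a Pandora's box problem [18], with guarantees when rewards come from a known family. Prior-free search with discounted rewards is studied in [14]. Huang et al. [9] bound the mean regret on a given prompt in terms of coverage and reward error. Other work allocates samples by predicted difficulty [8, 16], examines when reallocation helps [2, 19], or calibrates stopping thresholds [12]. To our knowledge, no previous result identifies the optimal trade-off between sampling cost and tail risk.

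## 2 A cost-aware approach to tail risk control

### 2.1 Problem setup

A prompt $x$ is drawn from a population. Given $x$, the responses $y_1,y_2,\ldots$ are i.i.d. from $p(y\mid x)$. A response has a human rating $r(y)\in[0,1]$, which may be random and is independent of everything else given $(x,y)$. It also has a machine score $r_m(y)$. Lower is better for both. We write
$$s_t=r_m(y_t),\qquad M_t=\min_{i\le t}s_i .$$
Ties are broken by independent uniform tags attached to the responses. After a randomized probability integral transform, we may thus assume that each $s_t$ has an atomless law on $(0,1)$.

A *sampler* draws responses sequentially, stops, and returns one of them. It may randomize, but it may not abstain. Its *cost* is the expected number of draws. Its *tail* $S(v)$ is the probability that the returned response is rated above $v$. Both average over prompts. A sampler is *black-box* if it observes only $s_1,s_2,\ldots$

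An *oracle* is any sampler of finite cost. It may read the prompt and responses, and it may know all the distributions involved. We denote its cost by $B$ and its tail by $S^*$.

Every oracle is equivalent to a rejection sampler. If it makes $c(x)$ draws on average on prompt $x$, Wald's identity shows that its output law satisfies $\pi(\cdot\mid x)\le c(x)p(\cdot\mid x)$. Accepting each response with probability $c(x)^{-1}d\pi/dp$ reproduces both the law and the cost. We use this form throughout and write $\tau$ for the first accepted index and $s^*=s_\tau$. Given $x$, the index $\tau$ is geometric with rate $q(x)=1/c(x)$. Since $ze^{-z}\le1/e$, every integer $t\ge1$ satisfies
$$\mathbb P(\tau>t)\le \mathbb E\,e^{-tq(x)}\le \frac{B}{et}.\tag{1}$$
Any retrained model $\pi$ with $B=\mathbb E_x[\operatorname{ess\,sup}d\pi/dp]<\infty$ is likewise the output of an oracle of cost $B$.

### 2.2 Risk measures

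For a probability measure $\psi$ on $(0,1]$, the distortion risk of a rating distribution $F$ with tail $S$ is
$$\int_0^1F^{-1}(u)\,d\psi(u)=\int_0^1g(S(v))\,dv=:R_\psi[S],\qquad g(u)=\psi((1-u,1]).$$
We set $g(u)=1$ for $u>1$, so that $R_\psi[\cdot]$ is defined and monotone on nonnegative functions. A pointwise bound on $S$ therefore bounds every distortion risk, including Value-at-Risk. If $\psi$ has a nondecreasing density, as it does for the mean and CVaR, then $g$ is concave and
$$R_\psi[aS^*+\varepsilon]\le aR_\psi[S^*]+g(\varepsilon)\qquad(a\ge1).\tag{2}$$

### 2.3 Measures of misalignment

Let $K_v(x,y)=\mathbb P(r(y)>v\mid x,y)$, and let $1\le\Gamma_0\le\Gamma$. In the spirit of sensitivity analysis [13], we call a problem *$(\Gamma_0,\Gamma)$-aligned* if, for all $v$ and all prompt–response pairs with $r_m(y')\le r_m(y)$,
$$K_v(x',y')\le\begin{cases}\Gamma_0K_v(x,y)&\text{if }x'=x,\\ \Gamma K_v(x,y)&\text{if }x'\ne x.\end{cases}$$
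Breaking ties preserves this property. The case $\Gamma=1$ already allows noisy ratings and an unknown monotone link.

For another example, suppose that $\operatorname{logit}K_v(x,y)=f_v(r_m(y))+u(x)+u_0(x,y)$ with $f_v$ nondecreasing. If $u$ and $u_0$ range over intervals of lengths $A$ and $A_0$, we may take $\Gamma_0=e^{A_0}$ and $\Gamma=e^{A+A_0}$. A shift such as $u(x)$ is left undetermined when a reward model is fitted to comparisons within prompts.

To cover arbitrary machine scores, we also use an average measure that is always finite:
$$\kappa(v)=\inf_h\mathbb E\,|K_v(x,y_1)-h(s_1)|,$$
where $h$ ranges over nondecreasing functions with values in $[0,1]$.

### 2.4 Clock rules

Let $w$ be a nondecreasing function of the score, which we call the *patience*. The *clock rule* stops at
$$T_w=\min\Big\{t\ge1:\ \sum_{i=1}^t\frac1{w(M_i)}\ge1\Big\}\tag{3}$$
and returns the response with the lowest score so far. The better the response in hand, the faster the clock runs.

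For $\gamma>0$ and an integer $m\ge1$, put $N=(1+\gamma)^m$. Let $\mathcal W$ consist of the functions
$$w(s)=(1+\gamma)^{\#\{k:\ s>\lambda_k\}},\qquad 0\le\lambda_1\le\cdots\le\lambda_m\le1 .$$
These rules draw at most $\lceil N\rceil$ responses. Constant patience gives best-of-$\lceil w\rceil$ sampling. Equal thresholds give the sampler of [7] with a cap.

## 3 Minimum-cost distortion risk control via clock rules

All proofs are in Appendix A.

### 3.1 The cost–risk frontier

Fix $\Gamma_0$ and $\Gamma$. Call $(a,b)$ *attainable* if, for every $(\Gamma_0,\Gamma)$-aligned problem, every oracle and every $\varepsilon>0$, some black-box sampler has cost at most $bB$ and satisfies
$$S(v)\le aS^*(v)+\varepsilon\quad\text{for all }v.\tag{4}$$
Define
$$H(\eta)=1+\frac{e^{-1-\eta}}{\eta},\qquad\eta>0 .$$

**Theorem 3.1.** *If $a\le\Gamma_0$, no pair $(a,b)$ is attainable. If $a>\Gamma_0$, put $\eta=(a-\Gamma_0)/\Gamma$. Then $(a,b)$ is attainable by clock rules when $b>H(\eta)$, and it is not attainable when $b<H(\eta)$.*

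*The same conclusions hold if (4) is replaced by $R_\psi[S]\le aR_\psi[S^*]+\varepsilon$ for any single $\psi$ with a bounded nondecreasing density.*

Matching the whole tail therefore has the same worst-case price as matching the mean alone, or one CVaR. The price does not depend on the LLM, on $B$, or on how far into the tail the guarantee reaches. Table 1 gives some values.

| | $a=1.1$ | $a=1.5$ | $a=2$ |
|---|---|---|---|
| $\Gamma=1$ | 4.33 | 1.45 | 1.14 |
| $\Gamma=2$ | 8.00 | 2.15 | 1.45 |
| $\Gamma=5$ | 19.03 | 4.33 | 2.51 |

*Table 1: The optimal cost ratio when $\Gamma_0=1$.*

Without further assumptions, reading the prompts does not improve the frontier.

**Corollary 3.2.** *Let $a>\Gamma_0$ and $b<H((a-\Gamma_0)/\Gamma)$. There is an $\varepsilon>0$ with the following property. Take any $n$ and any procedure that examines $n$ prompts, with any number of responses and ratings, and then outputs a sampler that may read prompts and responses. For some $(\Gamma_0,\Gamma)$-aligned problem and some oracle, with probability at least $0.99$ the output violates (4) or costs more than $bB$.*

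### 3.2 Dominating an oracle

Run a stopping rule $T$ and an oracle on the same responses. If $T\ge\tau$, the rule holds a score at least as good as the oracle's. We say that $T$ *$(\eta,\varepsilon)$-dominates* the oracle if the remaining event is small at every level:
$$\mathbb P(T<\tau,\ M_T>l)\le\eta\,\mathbb P(s^*>l)+\varepsilon\quad\text{for all }l\in[0,1].\tag{5}$$
The next theorem is the core of the upper bound. It makes no alignment assumption.

**Theorem 3.3.** *For every oracle and all $\eta,\gamma>0$ and $m\ge1$, there is a $w\in\mathcal W$ such that $\mathbb E\,T_w\le H(\eta)B$ and $T_w$ $\big((1+\gamma)\eta,\ B/(eN)\big)$-dominates the oracle.*

Domination transfers from machine scores to human ratings.

**Proposition 3.4.** *Suppose that $T$ satisfies (5), has cost $C$, and returns the lowest-scoring response.*

*(i) In a $(\Gamma_0,\Gamma)$-aligned problem, $S(v)\le(\Gamma_0+\eta\Gamma)S^*(v)+\varepsilon$.*

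*(ii) In every problem, $S(v)\le(1+\eta)S^*(v)+\varepsilon+2\big(\sqrt C+(1+\eta)\sqrt B\big)\sqrt{\kappa(v)}$.*

Appendix A.2 shows that a term of order $\sqrt{B\kappa(v)}$ is unavoidable. It also shows that $\kappa(v)\le(1-\rho)^{1/3}$ for deterministic ratings with a continuous law, where $\rho$ is the Spearman correlation used in [7].

The argument for Theorem 3.3 also settles the case of one prompt with an observed loss.

**Corollary 3.5.** *Suppose that losses $s_t\ge0$ are i.i.d. from an unknown law and each draw costs one. Let $c_*\approx1.478$ be the root in $(1,\infty)$ of $(c-1)^2=e^{-c}$. Stop when $\sum_{i\le t}1/M_i\ge c_*-1$. Then $\mathbb E[T+M_T]$ is at most $c_*$ times the optimum with the law known. No randomized rule guarantees a smaller factor.*

### 3.3 Conformal calibration of clock rules

The patience in Theorem 3.3 depends on the oracle. We now choose it from data. Draw $n$ i.i.d. prompts and $\lceil N\rceil$ responses for each. A clock rule can return only a response that sets a new minimum score, so only these need human ratings. There are at most $1+\log\lceil N\rceil$ of them per prompt on average.

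Let $\hat C_w$ and $\hat S_w$ be the empirical cost and tail of $T_w$. Set
$$\Delta=\frac4n\Big((m+1)\log(2n\lceil N\rceil+1)+\log\frac{16}\delta\Big),\qquad U(z)=z+\sqrt{z\Delta}+\Delta .$$
Our upper confidence bound is $\hat R^+(w)=R_\psi[U(\hat S_w)]$. It is a constant plus an L-statistic of the $n$ returned ratings.

> **Algorithm 1: Minimum-cost distortion risk control**
>
> **Input:** calibration data, $\psi$, target $\alpha$, tolerance $\delta$, and parameters $\gamma\le1/10$ and $m$.
>
> 1. From the machine scores alone, build the finite menu $\mathcal G\subset\mathcal W$ described in Appendix A.5.
> 2. Compute $\hat C_w$ and $\hat R^+(w)$ for each $w\in\mathcal G$.
> 3. Return the $\hat w\in\mathcal G$ that minimizes $\hat C_w$ subject to $\hat R^+(w)\le\alpha$. Report failure if there is none.

**Theorem 3.6.** *Algorithm 1 runs in time $\operatorname{poly}(n)\,N^{O(\gamma^{-1}\log(1/\gamma))}$, given evaluations of $g$. With probability at least $1-\delta$, both of the following hold.*

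*(i) Any returned rule has distortion risk at most $\alpha$. This requires no assumption on the LLM or the machine score.*

*(ii) Suppose that the problem is $(\Gamma_0,\Gamma)$-aligned. For every $\eta>0$ and every oracle with*
$$R_\psi\Big[(1+\gamma)^3(\Gamma_0+\eta\Gamma)S^*+\frac BN+\frac{3\Delta}\gamma\Big]\le\alpha,$$
*the algorithm returns a rule of cost at most $(1+10\gamma)H(\eta)B+1+3N\Delta/\gamma$.*

The algorithm is not told $\Gamma_0$, $\Gamma$, $\eta$ or the oracle, so it competes with all points of the frontier at once. With $N$ of order $B/\varepsilon$, it suffices to use $n=O\big(\gamma^{-3}\varepsilon^{-1}\log^2(B/(\gamma\varepsilon\delta))\big)$ prompts. The additive error in the tail is then $O(\varepsilon)$, and the cost is at most $(1+O(\gamma))H(\eta)B+1$.

### 3.4 Alternative (one-parameter) approaches

**Fixed thresholds.** A threshold sampler accepts the first score below a fixed level. If it reaches a fixed cap first, it returns the best response seen. The cap may be infinite. This class contains best-of-$N$ sampling and the deployment rule of [7].

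**Proposition 3.7.** *Let $a\ge1$ and $0<\varepsilon\le1/64$. There is a $(1,1)$-aligned problem with binary ratings, and an oracle with $B\le3$, such that every threshold sampler satisfying (4) costs at least $1/(300a\varepsilon)$.*

For $a>1$, clock rules solve the same problem at a cost independent of $\varepsilon$. A tighter confidence bound cannot close this gap.

**Nested families.** A family of black-box samplers is *nested* if its stopping times are totally ordered pathwise and each member returns the lowest-scoring response. Such families allow the one-dimensional calibration of [3, 7].

We construct a nearly optimal one. Let $h_t(c)$ be the smallest $l\in[0,1]$ with $\mathbb P(M_t>l)\le c/t$. Let $T^{(c)}$ be the first $t$ with $M_t\le h_t(c)$, subject to a cap. This family is nested in $c$ and requires no human ratings. At most a fraction $c/t$ of the prompts continue past draw $t$, a profile familiar from successive rejects [1].

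**Theorem 3.8.** *Let $B>1$ and $\eta,\varepsilon\in(0,1)$.*

*(i) Take $c=(1+\eta)B/(e\eta)$ and the cap $\lceil B/(e\varepsilon)\rceil$. Then $T^{(c)}$ $(\eta,\varepsilon)$-dominates every oracle of cost at most $B$, and*
$$\mathbb E\,T^{(c)}\le1+(1+\eta)\frac{B}{e\eta}\log\frac e\varepsilon .$$

*(ii) Let $\eta<1/25$ and $\varepsilon<\eta^2$. There is a law of prompts and scores with the following property. For every nested family, there are $(1,1)$-aligned binary ratings and an oracle of cost $B$ such that every member satisfying (4) with $a=1+\eta$ costs at least*
$$(1-5\sqrt\eta)\frac{B-1}{e\eta}\log\frac{\eta^2}\varepsilon .$$

Fixing a nested family before seeing human ratings thus costs a factor of order $\log(1/\varepsilon)$. The leading constants agree for large $B$ and small $\eta$.

### 3.5 Deployment with dependent responses

Self-revision and diversity filters make responses dependent. Suppose now that $(x,y_1,y_2,\ldots)$ has an arbitrary joint law. Allow the oracle to inspect the entire sequence, choose an index $\tau$, and pay only $B=\mathbb E\tau$.

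**Theorem 3.9.** *In this model, Theorem 3.1 holds with $H(\eta)$ replaced by the unique $b>1$ that solves*
$$b\log\frac b{b-1}=1+\eta .$$
*The upper bound uses clock rules in which the level $1$ in (3) is replaced by an independent random level.*

## 4 Conclusion and discussion

We have determined the worst-case sampling cost of black-box tail risk control relative to a fully informed sampler, and shown how to approach it with finite-sample validity. The same formula limits what a predictor of prompt difficulty can save. The results are theoretical, and we have not evaluated the rules on an LLM. Three questions remain.

**Faster calibration.** The exponent in the running time of Algorithm 1 is large. Validity holds uniformly over $\mathcal W$, so any heuristic search keeps Theorem 3.6(i). We do not know whether part (ii) is achievable in time polynomial in $1/\gamma$.

**Average misalignment.** Proposition 3.4(ii) has the right order in $B\kappa(v)$, but we have not found the exact frontier under a constraint on $\kappa$ or $\rho$.

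**Abstention.** Our samplers must answer. A budget for refusals would add a third coordinate to the frontier.

## A Proofs

We use repeatedly that the increments $1/w(M_t)$ are nondecreasing in $t$.

### A.1 Proofs of Theorem 3.3 and Corollary 3.5

The first step bounds the time spent before $\tau$, together with a penalty for stopping early.

**Lemma A.1.** *For every nondecreasing $w\ge0$, with $1/0=\infty$, the time $T=T_w$ satisfies*
$$\mathbb E\min(T,\tau)+\frac1\eta\,\mathbb E[w(M_T);\,T<\tau]\le H(\eta)B .$$

*Proof.* Condition on $x$ and write $q=q(x)$. If $q=1$, the left side is $1$. Otherwise, generate an infinite i.i.d. sequence from the law of a rejected response, independently of $\tau$, and use its first $\tau-1$ terms as $y_1,\ldots,y_{\tau-1}$. Let $\nu$ be the stopping time of the clock rule on that infinite sequence.

Then $\nu$ is independent of $\tau$, we have $\min(T,\tau)=\min(\nu,\tau)$, and $T<\tau$ exactly when $\nu<\tau$. On that event $T=\nu$. Also $w(M_T)\le\nu$, because the last of the $\nu$ increments is the largest and they sum to at least one. Given $x$ and $\nu$, the left side is therefore at most
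$$\frac{1-(1-q)^\nu}q+\frac\nu\eta(1-q)^\nu=\frac1q\Big[1+(1-q)^\nu\Big(\frac{q\nu}\eta-1\Big)\Big]\le\frac1q\Big[1+\sup_{z\ge\eta}e^{-z}\Big(\frac z\eta-1\Big)\Big].$$
The supremum is attained at $z=1+\eta$, so the bound equals $H(\eta)/q$. Average over $x$. ∎

The second step chooses $w$ so that the penalty pays for all the time spent after $\tau$.

*Proof of Theorem 3.3.* Put $\eta'=(1+\gamma)\eta$ and
$$\Phi_w(l)=\mathbb P(T_w<\tau,\ M_{T_w}>l)-\eta'\,\mathbb P(s^*>l)-\frac B{eN}.$$
Call $w$ *feasible* if $\Phi_w\le0$ on $[0,1]$. We need three facts.

(a) The event in $\Phi_w(l)$ occurs exactly when some $t<\tau$ has $M_t>l$ and $\sum_{i\le t}1/w(M_i)\ge1$. Hence $\Phi_w(l)$ depends only on the restriction of $w$ to $(l,1]$. It does not increase when $w$ increases.

(b) $\Phi_w(l)$ is jointly continuous in $l$ and the thresholds. A perturbation changes the events only if one of $s_1,\ldots,s_{\lceil N\rceil},s^*$ lies between an old and a new value. All these variables are atomless.

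(c) The thresholds $(0,\ldots,0)$ are feasible. They give $T_w=\lceil N\rceil$, so (1) applies.

*Construction.* Start with all thresholds at zero and put $u_{m+1}=1$. For $k=m,m-1,\ldots,1$, raise $\lambda_k$ to the largest value in $[0,u_{k+1}]$ that keeps the rule feasible. This value exists by (b). Then define $u_k\le\lambda_k$ as follows.

- If $\lambda_k=u_{k+1}$, put $u_k=u_{k+1}$.
- Otherwise, take infeasible values $\lambda^{(j)}\downarrow\lambda_k$ of the $k$th threshold, and levels $l_j$ at which the corresponding $\Phi$ is positive. By (a) and the feasibility of the current rule, $l_j<\lambda^{(j)}$. Let $u_k$ be a limit point of $(l_j)$. By (b), the current rule has $\Phi(u_k)\ge0$.

Later steps change $w$ only on $(0,u_k]$, so they leave $\Phi(u_k)$ unchanged. The final rule $T=T_w$ is feasible, and
$$u_1\le\lambda_1\le u_2\le\lambda_2\le\cdots\le u_m\le\lambda_m.$$
Moreover,
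$$\mathbb P(T<\tau,\ M_T>u_k)\ge\eta'\,\mathbb P(s^*>u_k)\qquad(k=1,\ldots,m).\tag{6}$$
Indeed, each $u_k$ either equals a level produced in the second case, or equals $1$, where both sides vanish.

*Cost.* Let $j(s)=\#\{k:s>u_k\}$. Put $\bar w(s)=(1+\gamma)^{j(s)}$ if $j(s)\ge1$, and $\bar w(s)=0$ otherwise. The interlacing of the $u_k$ and $\lambda_k$ gives
$$w\,\mathbf 1\{w>1\}\le\bar w\le(1+\gamma)w.$$
Since $\bar w$ is a nonnegative combination of the functions $\mathbf 1\{s>u_k\}$, (6) yields
$$\mathbb E[w(s^*);\,w(s^*)>1]\le\mathbb E\,\bar w(s^*)\le\frac1{\eta'}\mathbb E[\bar w(M_T);\,T<\tau]\le\frac1\eta\mathbb E[w(M_T);\,T<\tau].\tag{7}$$
From draw $\tau$ onward, each increment is at least $1/w(s^*)$. Hence
$$(T-\tau)_+\le\lceil w(s^*)\rceil-1\le w(s^*)\mathbf 1\{w(s^*)>1\}.$$
Write $T=\min(T,\tau)+(T-\tau)_+$. Then (7) and Lemma A.1 give $\mathbb E\,T\le H(\eta)B$. ∎

*Proof of Corollary 3.5.* Put $\eta=c_*-1$ and $w(s)=\eta s$. We have $(T-\tau)_+\le\eta s^*$, and $M_T\le s^*$ when $T\ge\tau$. For every oracle, Lemma A.1 gives
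$$\mathbb E[T+M_T]\le H(\eta)B+(1+\eta)\mathbb E s^*=c_*(B+\mathbb E s^*).$$

Conversely, suppose that a rule guarantees the factor $c$. Let $\nu$ be its number of draws when every loss equals $L$. Then $\mathbb E\nu\le(c-1)L+c$. Now let the loss be $0$ with probability $q=z/L$, where $z>1$, and $L$ otherwise. The optimum is at most $1/q$, while the rule pays at least $1/q+(L-1/q)\mathbb E(1-q)^\nu$. Jensen's inequality and the limit $L\to\infty$ give $c\ge1+(z-1)e^{-(c-1)z}$. Thus $c>1$, and the choice $z=c/(c-1)$ gives $(c-1)^2\ge e^{-c}$. ∎

### A.2 Proof of Proposition 3.4

Integrating (5) over level sets shows that every nondecreasing $h$ with values in $[0,1]$ satisfies
$$\mathbb E[h(M_T);\,T<\tau]\le\eta\,\mathbb E\,h(s^*)+\varepsilon.\tag{8}$$
Let $\tilde y$ be the returned response.

(i) On $\{T\ge\tau\}$ we have $M_T\le s^*$, so $K_v(x,\tilde y)\le\Gamma_0K_v(x,y_\tau)$. For the other event, take $h(s)=\sup\{K_v(x,y):r_m(y)\le s\}$, with $\sup\emptyset=0$. Then $K_v(x,\tilde y)\le h(M_T)$ and $h(s^*)\le\Gamma K_v(x,y_\tau)$. Apply (8) and add the two contributions.

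(ii) Fix $h$, and let $d(x,y)=|K_v(x,y)-h(r_m(y))|$ and $\bar d=\mathbb E\,d(x,y_1)$. For any sampler of cost $C$ and any real $t>0$,
$$\mathbb E\,d(x,\tilde y)\le\sum_{i\le t}\mathbb E\,d(x,y_i)+\mathbb P(T>t)\le t\bar d+C/t .$$
Optimizing gives $2\sqrt{C\bar d}$. Applying this to the rule and to the oracle, we get
$$S(v)\le\mathbb E\,h(M_T)+2\sqrt{C\bar d},\qquad \mathbb E\,h(s^*)\le S^*(v)+2\sqrt{B\bar d}.$$
By (8), $\mathbb E\,h(M_T)\le(1+\eta)\mathbb E\,h(s^*)+\varepsilon$. Combine these bounds and take the infimum over $h$. ∎

In the examples from here on, ratings are binary, and a rating of $1$ is called a *flag*.

*The order in (ii).* Let $B\ge2$. On a fraction $\mu$ of prompts, all responses have the same high score, and all but a fraction $\mu/B$ are flagged. On the other prompts, scores are low and nothing is flagged. Then $\kappa\le\mu^2/B$, and an oracle of cost at most $B+1$ is never flagged. Every black-box sampler is flagged with probability $\mu(1-\mu/B)\ge\frac12\sqrt{B\kappa}$.

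*Spearman correlation.* Let $Z,Z'$ be the uniform ranks of $r(y_1)$ and $s_1$, so that $\mathbb E(Z-Z')^2=(1-\rho)/6$. Put $u=\mathbb P(r(y_1)\le v)$. The events $\{Z>u\ge Z'\}$ and $\{Z'>u\ge Z\}$ have a common probability $\mu$, and $\kappa(v)\le2\mu$. On each event, both $|Z-u|$ and $|Z'-u|$ integrate to at least $\mu^2/2$. Cauchy–Schwarz gives $\mathbb E(Z-Z')^2\ge2\mu^3$, and hence $\kappa(v)\le(1-\rho)^{1/3}$.

### A.3 Proof of Theorem 3.1

*Upper bound.* Let $b>H(\eta)$, and choose $\gamma$ with $H(\eta/(1+\gamma))\le b$. Apply Theorem 3.3 with $\eta/(1+\gamma)$ in place of $\eta$, and with $m$ so large that $B/(eN)\le\varepsilon$. Proposition 3.4(i) gives (4). The version for a single $\psi$ follows from (2), since $g(\varepsilon)\to0$ as $\varepsilon\to0$.

*Lower bound.* Define $\mu$ by $\mu/(1-\mu)=e^{-1-\eta}/\eta$. Let $q$ and $\theta\le1/\Gamma$ be small, and put $J=\lceil q^{-1/2}\rceil$. There is one response with a low score, which is never flagged. There are $J$ responses with a common high score. Prompts are of two kinds.

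- With probability $1-\mu$, the prompt is *solvable*. Each draw is the low response with probability $q$, and is otherwise a uniform high response. High responses are flagged with probability $\Gamma\theta$.
- With probability $\mu$, the prompt is *stuck*. Each draw is a uniform high response. One secret response, chosen uniformly as part of the prompt, is flagged with probability $\theta$. The others are flagged with probability $\Gamma_0\theta$.

This problem is $(\Gamma_0,\Gamma)$-aligned. The oracle waits for the low or the secret response. Its flag probability is $\mu\theta$ and its cost is $B=(1-\mu)/q+\mu J$.

Consider a sampler of finite cost that does not see the prompt. We even let it see the responses. Let $\nu$ be its number of draws on a sequence of uniform high responses, and put $\zeta=\mathbb E(1-q)^\nu$. On a stuck prompt, its output is independent of the secret. On a solvable prompt, it stops before any low response appears with probability $\zeta$. Its flag probability $f$ and cost $C$ therefore satisfy
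$$f\ge\mu\theta\Gamma_0(1-1/J)+(1-\mu)\Gamma\theta\zeta,\qquad C\ge\mu\,\mathbb E\nu+(1-\mu)\frac{1-\zeta}q.\tag{9}$$

Let $q$, $\theta$ and $\varepsilon/\theta$ tend to zero. Requirement (4) gives $f\le(a+o(1))\mu\theta$. The requirement for a single $\psi$ gives the same bound. Indeed, it reads $g(f)\le ag(\mu\theta)+\varepsilon$, where $g(u)\ge u$ on $[0,1]$ and $g(u)/u$ has a finite limit at zero.

By (9) and the choice of $\mu$, we obtain $\zeta\le e^{-1-\eta}+o(1)$. Jensen's inequality gives $(1-q)^{\mathbb E\nu}\le\zeta$, so $q\,\mathbb E\nu\ge1+\eta-o(1)$. Since $qB\to1-\mu$,
$$\frac CB\ge\frac{e^{-1-\eta}}\eta(1+\eta)+1-e^{-1-\eta}-o(1)=H(\eta)-o(1),$$
uniformly over the samplers that meet the requirement.

Finally, attainability is preserved when $a$ increases, and $H(\eta)\to\infty$ as $\eta\downarrow0$. This rules out $a\le\Gamma_0$. ∎

### A.4 Proof of Corollary 3.2

Fix $b'$ with $b<b'<H(\eta)$. By Appendix A.3, we can fix $q,\theta,\varepsilon$ so that every sampler that does not see the prompt and has $f\le a\mu\theta+3\varepsilon$ costs at least $b'B$.

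Build a random problem in which the prompt is uniform on $\{1,\ldots,L\}$. Each prompt independently receives a kind and a secret as in Appendix A.3. Every realization is $(\Gamma_0,\Gamma)$-aligned. As $L\to\infty$, the oracle's cost $B_L$ and flag probability converge in probability to $B$ and $\mu\theta$. Also $B_L\le1/q+J$.

Force the learned sampler to answer by draw $t_0=\lceil b(1/q+J)/\varepsilon\rceil$. If its cost is at most $bB_L$, Markov's inequality shows that this raises its flag probability by at most $\varepsilon$.

Given the calibration data, the kinds and secrets of the unexamined prompts remain independent, with their original law. By Hoeffding's inequality, the cost and flag probability of the truncated sampler are within $o_P(1)$ of their conditional means. Up to $O(nt_0/L)$, these means are the cost and flag probability of the following sampler in the problem of Appendix A.3. It ignores its prompt, picks a uniform $i\le L$, and acts as the truncated sampler would on prompt $i$.

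That sampler has $f>a\mu\theta+3\varepsilon$ or cost at least $b'B$. Hence the probability that the learned sampler meets both requirements tends to zero. For large $L$, some realization of the problem makes this probability at most $0.01$. ∎

### A.5 Proof of Theorem 3.6

*The menu.* We enumerate rounded budget vectors, a standard device in approximation schemes [6]. Write $w_k=(1+\gamma)^k$, and let $\hat{\mathbb E}$ denote the average over calibration prompts. For $1\le k\le m$, define
$$I_k=\{t\in\{1,\ldots,\lceil N\rceil\}:\ \gamma^2w_k/2\le t\le w_k/\gamma\},\qquad\phi_k(l)=\#\{t\in I_k:M_t>l\}.$$
Let $C\le\lceil N\rceil$ range over $1,2,4,\ldots$, and let $(j_1,\ldots,j_m)$ range over nonnegative integer vectors with sum at most $7m/\gamma^5$. For each choice, put in $\mathcal G$ the rule with thresholds
$$\lambda'_k=\max_{i\le k}\ \min\{l\in[0,1]:\ \hat{\mathbb E}\phi_i(l)\le j_i\gamma C/m\}.$$
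The menu has at most $(1+\log_2\lceil N\rceil)(8e/\gamma^5)^m$ members. Since $m=O(\gamma^{-1}\log N)$, this gives the stated running time.

**Lemma A.2.** *For every $w\in\mathcal W$, there is a $w'\in\mathcal G$ with $w'\ge w$ and $\hat C_{w'}\le1+(1+5\gamma)\hat C_w$.*

*Proof.* Let $T=T_w$. If $\phi_k(\lambda_k)>0$, then some $t\ge\gamma^2w_k/2$ has $w(M_i)\ge w_k$ for all $i\le t$. Hence $T\ge\min(t,w_k)\ge\gamma^2w_k/2$. Since $\phi_k\le w_k/\gamma$, summing a geometric series gives $\sum_k\phi_k(\lambda_k)\le3T/\gamma^4$.

Choose $C$ with $C\le\hat C_w<2C$, and put $j_k=\lceil m\hat{\mathbb E}\phi_k(\lambda_k)/(\gamma C)\rceil$. Then $\sum_kj_k\le m+6m/\gamma^5\le7m/\gamma^5$. The corresponding rule has $\lambda'_k\le\lambda_k$ for all $k$, so $w'\ge w$. Moreover,
$$D:=\sum_k\big(\phi_k(\lambda'_k)-\phi_k(\lambda_k)\big)\quad\text{satisfies}\quad\hat{\mathbb E}D\le\gamma C\le\gamma\hat C_w .$$
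We claim that on every path
$$(1-2\gamma)(T_{w'}-1)\le(1+\gamma)T+D.\tag{10}$$
Averaging (10) proves the lemma, because $(1+2\gamma)/(1-2\gamma)\le1+5\gamma$ for $\gamma\le1/10$.

To prove (10), let $\nu=T_{w'}-1$ and assume $\nu\ge1$. Then $\sum_{t\le\nu}1/w'(M_t)<1$. Consider the times $t\le\nu$ with $t\ge\gamma\nu$ and $\nu-t+1\ge\gamma\nu$. There are at least $(1-2\gamma)\nu$ of them. Each has $w'(M_t)>\nu-t+1\ge\gamma\nu$, because the increments are nondecreasing. Call such a time *bad* if $w(M_t)<\min\{w'(M_t),\nu/\gamma\}$, and *good* otherwise.

For a bad $t$, let $w_k$ be the smaller of $w'(M_t)$ and the least power of $1+\gamma$ that is at least $\nu/\gamma$. Then $w(M_t)<w_k\le w'(M_t)$, so $\lambda'_k<M_t\le\lambda_k$. Also $\gamma\nu\le w_k\le2\nu/\gamma$, so $t\in I_k$. Each bad time thus contributes to $D$. The number $u$ of good times is therefore at least $(1-2\gamma)\nu-D$.

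At a good time, $1/w(M_t)\le1/w'(M_t)+\gamma/\nu$. The increments of $w$ at the good times thus sum to less than $1+\gamma$, and so do its first $u$ increments. If $u\ge T$, the first $u$ increments also sum to at least $u/T$. Hence $u\le(1+\gamma)T$ in all cases, which proves (10). ∎

*Uniform deviations.* We use the Vapnik–Chervonenkis relative deviation bounds [4, Theorem 5.1]. Suppose that a class of events has at most $\Pi$ traces on any $2n$ points, and let $\Delta=4(\log\Pi+\log(8/\delta))/n$. Then, with probability at least $1-\delta$, the true and empirical probabilities of every event in the class satisfy
$$P-\hat P\le\sqrt{P\Delta},\qquad\hat P-P\le\sqrt{\hat P\Delta}.$$
These imply $P\le U(\hat P)$ and $\hat P\le U(P)$.

Apply this to the events $\{T_w>t\}$ and $\{\text{the rating returned by }w\text{ exceeds }v\}$, over all $w\in\mathcal W$, $t$ and $v$. On $2n$ prompts, each threshold has at most $2n\lceil N\rceil+1$ distinguishable positions. We may therefore take $\Pi=2(2n\lceil N\rceil+1)^{m+1}$, which gives the $\Delta$ of Section 3.3. We work on the resulting event.

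*Part (i).* The true tail satisfies $S_w\le U(\hat S_w)$ for every $w$. Hence $R_\psi[S_{\hat w}]\le\hat R^+(\hat w)\le\alpha$.

*Part (ii).* Take $w$ from Theorem 3.3 and $w'\ge w$ from Lemma A.2. By fact (a) of Appendix A.1, $w'$ dominates the oracle with the same parameters as $w$. Proposition 3.4(i) gives
$$S_{w'}\le(1+\gamma)(\Gamma_0+\eta\Gamma)S^*+B/(eN).$$
Since $U(z)\le(1+\gamma)z+\Delta/\gamma$, we have
$$U(\hat S_{w'})\le U(U(S_{w'}))\le(1+\gamma)^2S_{w'}+3\Delta/\gamma .$$
The hypothesis now gives $\hat R^+(w')\le\alpha$. The algorithm thus returns a rule with $\hat C_{\hat w}\le\hat C_{w'}$.

Sum the deviation bounds for $\{T>t\}$ over $1\le t<\lceil N\rceil$. For every rule in $\mathcal W$, each of the true and empirical costs is then at most $1+\gamma$ times the other, plus $N\Delta/\gamma$. The true cost of $\hat w$ is therefore at most
$$(1+\gamma)\Big[1+(1+5\gamma)\Big((1+\gamma)H(\eta)B+\frac{N\Delta}\gamma\Big)\Big]+\frac{N\Delta}\gamma\le(1+10\gamma)H(\eta)B+1+\frac{3N\Delta}\gamma .\qquad∎$$

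### A.6 Proofs of Proposition 3.7 and Theorem 3.8

*Proof of Proposition 3.7.* Put $u=16\varepsilon\le1/4$. Take four scores $\sigma_0<\sigma_1<\sigma_2<\sigma_3$, with flag probabilities $0,u,u,1$. There are three kinds of prompts.

- With probability $1/(16a)$, every score is $\sigma_2$.
- With probability $u$, each score is $\sigma_0$ with probability $u$ and $\sigma_3$ otherwise.
- On the remaining prompts, each score is equally likely to be $\sigma_0$ or $\sigma_1$.

The oracle stops at once on the first kind and waits for $\sigma_0$ on the others. It has $B\le3$ and flag probability $u/(16a)$. Hence (4) allows a flag probability of at most $u/8$.

A threshold that always accepts $\sigma_1$ has flag probability at least $11u/32$, which is too large. Any other threshold rejects $\sigma_2$. With cap $\nu$, its cost is then at least $\nu/(16a)$. The second kind of prompt forces $(1-u)^\nu\le1/8$, and so $\nu\ge7/(8u)$. The cost is at least $7/(2048a\varepsilon)\ge1/(300a\varepsilon)$. ∎

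*Proof of Theorem 3.8(i).* Write $T=T^{(c)}$ and fix $l$. Let $t$ be the first time with $h_t(c)>l$, or the cap if that comes first. If $M_T>l$, then $T\ge t$. By (1), the left side of (5) is at most $\mathbb P(\tau>t)\le B/(et)$.

If $t$ is the cap, this is at most $\varepsilon$. Otherwise,
$$\frac ct\le\mathbb P(M_t>l)\le\mathbb P(s^*>l)+\frac B{et},$$
and the choice of $c$ gives $B/(et)\le\eta\,\mathbb P(s^*>l)$. This proves (5). For the cost, $\mathbb P(T>t)\le\min(1,c/t)$ and $B/e\le c$, so
$$\mathbb E\,T\le1+\int_0^{c/\varepsilon}\min(1,c/t)\,dt=1+c\log(e/\varepsilon).\qquad∎$$

*Proof of Theorem 3.8(ii).* Put $\xi=\sqrt\eta$ and $Q_k=(1-\xi)^{k-1}$, and fix scores $\sigma_0<\sigma_1<\cdots$. A prompt has type $k\ge1$ with probability $\xi Q_k$. Within this mass, a part $e\eta Q_k$ is solvable and the rest is stuck. A stuck prompt always gives $\sigma_k$. A solvable prompt gives $\sigma_{k-1}$ with probability $q_k$ and $\sigma_k$ otherwise, where
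$$\frac{1-q_k}{q_k}=\frac{B-1}{e\eta Q_k}.$$

The $k$th rating function flags exactly the scores that are at least $\sigma_k$, so it is $(1,1)$-aligned. The $k$th oracle waits for $\sigma_{k-1}$ on solvable prompts of type $k$, and stops at once elsewhere. It has cost $B$ and flag probability $(1-e\eta)Q_k$.

Let $\nu_k$ be the number of draws that a black-box sampler makes on the constant sequence $\sigma_k$. Under the $k$th rating function, its flag probability exceeds the oracle's by at least $e\eta Q_k\,\mathbb E(1-q_k)^{\nu_k}$. If $Q_k\ge\varepsilon/\eta^2$, then (4) forces $\mathbb E(1-q_k)^{\nu_k}\le(1+\eta)/e$. Jensen's inequality and $-\log(1-q)\le q/(1-q)$ give
$$\mathbb E\nu_k\ge(1-\eta)\frac{B-1}{e\eta Q_k}.$$
Stuck prompts of type $k$ then contribute at least $(1-\eta)(\xi-e\eta)(B-1)/(e\eta)$ to the cost.

There are finitely many $k$ with $Q_k\ge\varepsilon/\eta^2$, and their number is at least $(1-\xi)\xi^{-1}\log(\eta^2/\varepsilon)$. Since $(1-\eta)(1-\xi)(1-e\xi)\ge1-5\xi$, a sampler that satisfies (4) for all these $k$ costs at least the stated bound.

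Suppose that, for each such $k$, some member of a nested family satisfied (4) at a smaller cost. The member that stops last among these would satisfy (4) for all such $k$, which is a contradiction. ∎

### A.7 Proof of Theorem 3.9

Scores are made atomless as before, now using the mixture $\sum_t2^{-t}\operatorname{law}(s_t)$ for the transform. Let $b$ solve the stated equation, and put $z=\log(b/(b-1))$, so that $bz=1+\eta$. The solution $b$ is continuous in $\eta$ and tends to infinity as $\eta\downarrow0$.

*Upper bound.* Let the level $V\in(0,1)$ have tail
$$G(u)=\mathbb P(V>u)=b-(b-1)e^{zu}\qquad(0\le u\le1),$$
and put $G(u)=0$ for $u>1$. This is a reweighted form of the ski rental distribution [11]. It satisfies $\mathbb E V=\eta/z$, and $G-G'/z\le b$ almost everywhere.

Fix the responses and $\tau$, and let $c_t=\sum_{i\le t}1/w(M_i)$. Then $\mathbb P(T>t)=G(c_t)$. Averaging the inequality $G-G'/z\le b$ over $[c_{t-1},c_t]$ gives
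$$\mathbb P(T>t)+\frac{w(M_t)}z\,\mathbb P(T=t)\le b.$$
Sum over $1\le t<\tau$, add $\mathbb P(T>0)=1\le b$, and average over the responses and $\tau$. This gives
$$\mathbb E\min(T,\tau)+\frac1z\,\mathbb E[w(M_T);\,T<\tau]\le bB.\tag{11}$$

In the construction of Appendix A.1, replace $B/(eN)$ by $\mathbb P(\lceil VN\rceil<\tau)$, which tends to zero as $m\to\infty$. Facts (a)–(c) still hold, so we obtain a feasible $w$ that satisfies (7). Now $(T-\tau)_+\le Vw(s^*)\mathbf 1\{w(s^*)>1\}$. By (7) and the independence of $V$,
$$\mathbb E(T-\tau)_+\le\frac1z\,\mathbb E[w(M_T);\,T<\tau].$$
With (11), this gives $\mathbb E\,T\le bB$. The proof of Proposition 3.4(i) did not use independence of the responses, so we conclude as in Appendix A.3.

*Lower bound.* Use the responses and flag probabilities of Appendix A.3. Let $X$ be geometric with rate $q$, and put $t_0=\lceil z/q\rceil$. The prompt is stuck if $X>t_0$, which has probability $\mu=(1-q)^{t_0}\to e^{-z}$. Otherwise it is solvable, and its first low response occurs at draw $X$. The oracle has flag probability $\mu\theta$, and $qB\to1-(1+z)e^{-z}$.

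Define $\nu$ as in Appendix A.3, and let $\zeta=\mathbb E(1-q)^{\min(\nu,t_0)}$. A black-box sampler has $qC\ge1-\zeta$. With probability at least $\zeta-\mu$, the prompt is solvable and the sampler returns a high response. As before, either form of the risk requirement forces $\zeta-\mu\le\eta\mu+o(1)$. Therefore
$$\frac CB\ge\frac{1-(1+\eta)e^{-z}}{1-(1+z)e^{-z}}-o(1)=\frac{1-(b-1)z}{(1-(b-1)z)/b}-o(1)=b-o(1).\qquad∎$$
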